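# The Sample PCA Asymptotically Minimizes Relative Information Loss for Sources of Uniform Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information lost when $n$ independent samples of an $N$-dimensional source are reduced to their first $M$ mean-centered sample principal components. The source has a finite logarithmic moment and may be singular. Input and output are quantized equally finely, and $n$ tends to infinity after the resolution does. For every source of positive information dimension, the relative loss is asymptotically at most $(N-M)/N$, and it vanishes if the support has Assouad dimension at most $M$. For sources of uniform dimension, which include rectifiable, Ahlfors regular and self-similar ones, we determine the limiting loss and show that no data-dependent projection does better. On such sources, the PCA with population covariance matrix can have relative loss one.

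## I. Introduction

Information-theoretic justifications of principal component analysis (PCA) usually rest on a Gaussian model or a Gaussian bound, as in the work of Linsker [1] and Plumbley [2]. Geiger and Kubin [3], [4] dispensed with the signal model and asked what fraction of the input information the PCA destroys. For an input with a density on $\mathbb R^N$, keeping $M$ components loses the fraction $(N-M)/N$, whichever rotation is used. Estimating the rotation from Gaussian data causes a loss even when all components are kept. They concluded that this criterion gives no reason to use the PCA.

One usually reduces dimensionality, however, because the data are believed to occupy a small subset of $\mathbb R^N$. For such singular sources the choice of projection matters, and we show that the sample PCA chooses well.

Let $\mathbf X=(X_1,\dots,X_n)$ consist of independent copies of a random variable (RV) $X$, with sample mean $\bar X$ and sample covariance matrix $\hat C=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^T$. The *sample PCA* is the system with output $\mathbf Y=(Y_1,\dots,Y_n)$, where

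$$Y_i=\hat A\,(X_i-\bar X).\tag{1}$$

The rows of $\hat A$ are orthonormal eigenvectors for the $M<N$ largest eigenvalues, chosen as a Borel function of $\hat C$.

We bound the loss of (1) for every source with a finite logarithmic moment. If the information dimension is positive, the value $(N-M)/N$ found in [3] turns out to be the worst case as $n\to\infty$. If, in addition, the source has a uniform dimension $D(x)$ in the sense of Definition 2, the relative loss between the quantized input and output tends to

$$\frac{\mathrm E\,(D(X)-M)^+}{\mathrm E\,D(X)}.$$

No projection achieves less, even if it is designed with knowledge of both the source and the data.

It is known that Lebesgue-almost every matrix preserves as much dimension as possible for exact-dimensional measures [5]. Generic matrices also underlie lossless analog compression [6]–[8]. For structured measures, Furstenberg [9], Hochman and Shmerkin [10], and Hochman [11], [12] developed tools to study individual projections. In the plane, Orponen [13] and Wu [14] showed that regular measures have very few exceptional directions. Our difficulty is that $\hat A$ depends on the points it projects, need not have a density, and can be confined to a small family of matrices. As $n$ grows, it can even converge to a projection with relative loss one.

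Section II collects definitions. Section III proves a general theorem on projections of scale-invariant sources, and Section IV illustrates the obstacles with toy examples. Section V shows that the principal subspace can move in all directions that the general theorem requires. The main results follow in Section VI, and their limitations are discussed in Section VII.

## II. Information Loss and Local Dimension

Logarithms are binary. A *source* is an RV $X$ in $\mathbb R^N$ with law $\mu$ and $\mathrm E\log(1+|X|)<\infty$. We write $[V]_k=\lfloor 2^kV\rfloor$, element-wise. The moment condition gives $H([X]_0)<\infty$. The information dimension is $d(X)=\lim_k H([X]_k)/k$, if the limit exists.

**Definition 1 (Loss per Sample).** For an output $\mathbf Y$, let

$$\overline\Delta(\mathbf X\to\mathbf Y)=\limsup_{k\to\infty}\frac{H([\mathbf X]_k\mid[\mathbf Y]_k)}{nk},$$

and let $\underline\Delta$ be the corresponding lower limit. If $d(X)>0$, we call $\overline\Delta/d(X)$ the *relative loss*.

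The relative information loss $l$ of [3] conditions on the unquantized output. Hence $l\le\overline\Delta/d(X)$ whenever $l$ exists, and our upper bounds apply to $l$. Our lower bounds concern the quantized output.

Let $\mathcal B(x,r)$ denote the closed ball.

**Definition 2 (Excess and Uniform Dimension).** Put

$$D_{j,w}(x)=\frac1w\log\frac{\mu(\mathcal B(x,2^{-j}))}{\mu(\mathcal B(x,2^{-j-w}))}.$$

The *excess dimension* of $X$ over $M$ is

$$e_M(X)=\limsup_{w\to\infty}\limsup_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\mathrm E\,(D_{j,w}(X)-M)^+ .$$

The source has *uniform dimension* $D$, a Borel function with values in $[0,N]$, if

$$\lim_{w\to\infty}\limsup_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\mathrm E\,|D_{j,w}(X)-D(X)|=0 .$$

Let $K_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and let $I_j=-\log\mu(K_j(X))$. Recall that if $s'$ exceeds the Assouad dimension of the support, then each such cube contains $O(2^{s'w})$ dyadic cubes of side $2^{-j-w}$ that meet the support.

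**Lemma 1.**

(a) $\mathrm E|wD_{j,w}(X)-(I_{j+w}-I_j)|$ is bounded in terms of $N$.

(b) If $d(X)$ exists and the support has Assouad dimension $s$, then $e_M(X)\le(1-M/\max(s,M))\,d(X)$.

(c) If $X$ has uniform dimension $D$, then $e_M(X)=\mathrm E(D(X)-M)^+$ and $I_k/k\to D(X)$ in $L^1$. In particular, $d(X)=\mathrm E D(X)$.

(d) Suppose that for a.e. $x$ the ratio $\mu(\mathcal B(x,r))/r^{D(x)}$ stays bounded away from $0$ and $\infty$ as $r\to0$. Then $X$ has uniform dimension $D$.

*Proof.* A ball of radius $\sqrt N2^{-j}$ meets boundedly many cubes of side $2^{-j}$. Each cube splits into boundedly many pieces of diameter at most $2^{-j}$. Summing over cubes gives

$$\mathrm E\frac{\mu(\mathcal B(X,\sqrt N2^{-j}))}{\mu(K_j(X))}\le c_N,\qquad \mathrm E\frac{\mu(K_j(X))}{\mu(\mathcal B(X,2^{-j}))}\le c_N,\tag{2}$$

and (a) follows from Jensen's inequality.

The increments $I_{j+1}-I_j$ are nonnegative with mean at most $N$. By telescoping, $\frac1w\sum_{j<k}(I_{j+w}-I_j)$ differs from $I_k$ by $O(w)$ in $L^1$. This proves (c).

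For $s'>\max(s,M)$, counting cubes gives $\mathrm E\,2^{I_{j+w}-I_j}=O(2^{s'w})$. Hence $\mathrm E(D_{j,w}-s')^+=O(1/w)$. Now (b) follows from $(t-M)^+\le(1-M/s')t+(t-s')^+$ and the same telescoping.

The count also holds with $s'=N$, so in (d) we may truncate $D_{j,w}$ at $N$. Since $\limsup_j|D_{j,w}(x)-D(x)|\le c(x)/w$, the reverse Fatou lemma gives (d). ∎

By the density theorems [15], part (d) covers discrete, rectifiable and Ahlfors regular laws, their countable mixtures, and all laws absolutely continuous with respect to these.

Hochman's uniform entropy dimension [12] also implies uniform dimension, with constant $D$. Indeed, over consecutive blocks of fixed length, the increments of $I_j$ minus their conditional means are martingale differences of bounded variance. This includes self-similar and self-conformal measures (see [12], [14]).

We also need tangent spaces for arbitrary sources.

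**Definition 3 (Tangent Space).** For $x\in\operatorname{supp}\mu$, let $\mathcal B_j=\mathcal B(x,\sqrt N2^{-j})$. Then $T_x$ is the orthogonal complement of the subspace of all $\phi$ with

$$\frac{4^j}{\mu(\mathcal B_j)}\int_{\mathcal B_j}\langle\phi,y-x\rangle^2\,d\mu(y)\to0 .$$

The map $x\mapsto T_x$ is Borel. For a set $F$, let $\operatorname{Tan}(F,x)$ be the set of limit points of $(y-x)/|y-x|$ as $y\to x$ in $F\setminus\{x\}$.

**Lemma 2.** If $x$ is a $\mu$-density point of a Borel set $F$, then $T_x\subseteq\operatorname{span}\operatorname{Tan}(F,x)$.

*Proof.* If $\phi\perp\operatorname{Tan}(F,x)$, then $\langle\phi,y-x\rangle=o(|y-x|)$ on $F$. The complement of $F$ has vanishing relative mass in $\mathcal B_j$. Thus $\phi\perp T_x$. ∎

By Besicovitch's theorem, $\mu$-a.e. point of $F$ is a density point.

## III. Information Loss for Projections of Scale-Invariant Sources

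We use Furstenberg's model of repeated magnification [9]. Let $\Sigma=(\{0,1\}^N)^{\mathbb N}$. For $\xi\in\Sigma$, write $\xi^w=(\xi_1,\dots,\xi_w)$ and $Z=\sum_{t\ge1}2^{-t}\xi_t$. For a probability measure $\nu$ on $\Sigma$, let $\sigma(\nu,\xi)=(\nu',\xi')$, where $\xi'=(\xi_2,\xi_3,\dots)$ and $\nu'$ is the law of $\xi'$ under $\nu$ given the value of $\xi_1$.

**Definition 4 (CP Distribution).** A *CP distribution* is a $\sigma$-invariant law $Q$ of $(\nu,\xi)$ under which the conditional law of $\xi$ given $\nu$ is $\nu$. It is *flat along* a subspace $T$ if, given $\nu$, the RV $Z$ a.s. lies in one translate of $T$. For an $M\times N$ matrix $A$, put

$$\dim Q=H(\xi_1\mid\nu),\qquad \ell_Q(A)=H(\xi_1\mid\nu,AZ).$$

Given $(\nu,\xi_1)$, knowing $AZ$ is equivalent to knowing $AZ\circ\sigma$. Iterating this observation gives

$$\Pr(\xi^w\mid\nu,AZ)=\prod_{t=0}^{w-1}\Pr(\xi_1\mid\nu,AZ)\circ\sigma^t.\tag{3}$$

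Hence $H(\xi^w\mid\nu,AZ)=w\ell_Q(A)$. Taking $A=0$ gives $H(\xi^w\mid\nu)=w\dim Q$.

**Definition 5 (Stable Direction).** Let $\mathsf P_A$ be the conditional expectation given $(\nu,AZ)$, as an operator on $L^2(Q)$. A matrix $B$ is a *stable direction at $A$* if there are $r_m\downarrow0$ and $B_m\to B$ such that $\mathsf P_{A+r_mB_m}\to\mathsf P_A$ strongly.

The idea of comparing a lossy projection with its neighbors is taken from Wu [14], who uses Hochman's inverse theorem for entropy. We work with conditional expectations and Gaussian smoothing instead.

**Theorem 1.** Let $Q$ be an ergodic CP distribution that is flat along $T$. Suppose that for every nonzero $v\in T\cap\ker A$, the vectors $Bv$ with $B$ stable at $A$ span $\mathbb R^M$. Then

$$\ell_Q(A)\le(\dim Q-M)^+ .$$

*Proof.* We may assume $\ell_Q(A)>0$.

*Step 1: A common direction in the fibers.* Let $\beta$ be the conditional law of $Z$ given $(\nu,AZ)$, and let $\mathcal D=\operatorname{Tan}(\operatorname{supp}\beta,Z)$. The measure $\beta\circ\sigma$ arises by further conditioning on $\xi_1$ and rescaling. Thus $\mathcal D\circ\sigma\subseteq\mathcal D$ a.s. By invariance and ergodicity, the closed set $\mathcal D$ is a.s. constant.

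Suppose it is empty. Then $Z$ is a.s. an atom of $\beta$. Each point has at most $2^N$ binary expansions, so the left side of (3) has a positive limit a.s. By the ergodic theorem, however, the right side decays at the exponential rate $\ell_Q(A)>0$. We can therefore fix a unit vector $v\in\mathcal D$. By flatness, $v\in T\cap\ker A$.

*Step 2: Smoothness of the output along $Bv$.* Let $\gamma_r$ be the density of $rG$, with $G$ an independent standard Gaussian RV in $\mathbb R^M$. For a finite measure $\alpha$ on $\mathbb R^M$ of mass $|\alpha|$, put

$$\rho_r(\alpha;y)=r\,\|\partial_y(\alpha*\gamma_r)\|_1 .$$

This is a seminorm in $y$, is subadditive in $\alpha$, and is at most $|y||\alpha|$. Taylor's formula gives

$$\rho_r(\alpha;y)-|y|^2|\alpha|\le\|(\alpha*\gamma_r)(\cdot-ry)-\alpha*\gamma_r\|_1\le|y||\alpha|.\tag{4}$$

Let $B$ be stable, and write $A_m=A+r_mB_m$. Apply the strong convergence to the countably many cylinder indicators and pass to a subsequence. Then, for a.e. $\nu$,

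$$\mathrm E_\nu[\psi\mid A_mZ]\to\mathrm E_\nu[\psi\mid AZ]\quad\text{in }L^2(\nu)\text{ for all }\psi\in L^2(\nu).\tag{5}$$

Fix a typical $\nu$. Let $\alpha$ be the law of $AZ$, and let $\beta_u$ be the law of $Z$ given $AZ=u$.

Fix $\eta>0$. By Step 1, for $\alpha$-a.e. $u$ there are a rational point $c$ and a rational $t\in(0,\eta)$ such that $\beta_u$ charges both open balls $U,U'$ of radius $\eta t$ centered at $c$ and $c+tv$. Hence we can partition $\mathbb R^M$, up to an $\alpha$-null set, into countably many Borel sets $F$, on each of which one pair $(c,t)$ works and $\beta_u(U),\beta_u(U')$ are bounded away from zero. For one such $F$, set

$$\psi=\frac{1_F(AZ)1_U(Z)}{\beta_{AZ}(U)},\qquad \psi'=\frac{1_F(AZ)1_{U'}(Z)}{\beta_{AZ}(U')}.$$

Both have conditional expectation $1_F(AZ)$ given $AZ$. Let $\alpha_m,\alpha_m'$ be the images of $\psi\nu,\psi'\nu$ under $A_mZ$. By (5), applied to $\psi-\psi'$, the total variation of $\alpha_m-\alpha_m'$ tends to zero.

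Put $f_m=\alpha|_F*\gamma_{r_m}$. For $Z\in U$, we have $|A_mZ-AZ-r_mBc|\le r_m(\|B\|\eta t+o(1))$. The upper bound in (4), applied to point masses, yields

$$\|\alpha_m*\gamma_{r_m}-f_m(\cdot-r_mBc)\|_1\le(\|B\|\eta t+o(1))\,\alpha(F).$$

The same holds for $\alpha_m'$ with $c+tv$ in place of $c$. Therefore

$$\limsup_m\|f_m(\cdot-r_mtBv)-f_m\|_1\le2\|B\|\eta t\,\alpha(F).$$

Using the lower bound in (4) and dividing by $t<\eta$, we get

$$\limsup_m\rho_{r_m}(\alpha|_F;Bv)\le(2\|B\|+\|B\|^2)\,\eta\,\alpha(F).$$

We may sum over $F$, since the terms are dominated by $\|B\|\alpha(F)$. Letting $\eta\to0$ shows that $\rho_{r_m}(\alpha;Bv)\to0$.

*Step 3: Smoothness at all small scales.* Let $R(r;y)$ be the expectation of $\rho_r(\alpha;y)$ over $\nu$. By Step 2, $R(r_m;Bv)\to0$.

Split $\alpha$ according to $\xi_1$ and rescale the parts. Subadditivity and the invariance of $Q$ give $R(r/2;y)\le R(r;y)$. Convolution contracts $L^1$, so also $R(s;y)\le2R(r;y)$ for $r\le s\le2r$. Thus $R(r;Bv)\le2R(r_m;Bv)$ for all $r\le r_m$.

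This holds for every stable $B$, with the same $v$. By the spanning hypothesis, $R(r;y)\to0$ as $r\to0$ for every $y\in\mathbb R^M$.

*Step 4: The information transferred.* Let $\hat G_r=\mathrm E[G\mid\nu,AZ+rG]$. It equals $-r\nabla\log(\alpha*\gamma_r)$ evaluated at $AZ+rG$, so $\mathrm E|\langle\hat G_r,y\rangle|=R(r;y)$. Its fourth moments are bounded, and hence $\mathrm E|\hat G_r|^2\to0$. De Bruijn's identity reads

$$\frac{d}{d\log r}\,h(AZ+rG\mid\nu)=\mathrm E|\hat G_r|^2 .$$

It follows that $h(AZ+2^{-w}G\mid\nu)=o(w)$. On the other hand, $h(AZ+2^{-w}G\mid\nu,\xi^w)\le-Mw+O(1)$, since the conditional variances are $O(4^{-w})$. By data processing,

$$w(\dim Q-\ell_Q(A))=I(\xi^w;AZ\mid\nu)\ge Mw-o(w).$$

Dividing by $w$ completes the proof. ∎

The next statement links Theorem 1 to arbitrary sources. It adapts the local entropy averages of [10], [11] to a matrix that depends on the input. The proof is in Appendix A.

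**Proposition 1.** Let $X$ be a source. Every sequence of integers $k\to\infty$ has a subsequence for which there is a random ergodic CP distribution $Q$, jointly distributed with $X$, with the following properties.

(a) $Q$ is a.s. flat along $T_X$.

(b) $\mathrm E(\dim Q-M)^+\le e_M(X)$.

(c) Let $A$ be a random matrix with $\|A\|\le1$ that is conditionally independent of $Q$ given $X$. Then, along the subsequence,

$$\limsup_k\frac1kH([X]_k\mid[AX]_k,[A]_k)\le\mathrm E\,\ell_Q(A).$$

## IV. Toy Examples for Singular Sources

Let $U$ be uniform on $[-1,1]$, let $W$ be an independent fair sign, and take $X=(W,U)$ and $M=1$. The population covariance matrix is $\operatorname{diag}(1,\frac13)$. The population PCA therefore keeps only $W$, and its relative loss is one. Adding further signs and zero coordinates gives the same result for any $M<N$. The sample covariance matrix, in contrast, is a.s. not diagonal once both signs have occurred. Its principal axis is slightly tilted, and each of the two segments is mapped injectively.

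A tilt alone does not suffice for fractal sources. Let $V_1,V_2$ have independent base-5 digits, uniform on $\{0,1\}$, and let $X=(V_1,V_2/5)$. The population PCA has relative loss $\frac12$. For each $j\ge0$, the projection onto $(1,5^{-j})$ adds two digit sequences. It retains $\frac32$ of every $2$ bits, so its relative loss is $\frac14$. Lossy directions thus accumulate at the population axis.

Finally, let $X$ equal $(U,0)$ or $(0,U/2)$ with equal probability. If the mean is not subtracted, the matrix $\frac1n\sum_iX_iX_i^T$ is always diagonal. One axis is then erased, and the relative loss tends to $\frac12$. We next show that subtracting the sample mean rules out obstructions of this kind.

## V. Genericity of the Principal Subspace

In this section we assume that $\operatorname{supp}\mu$ affinely spans $\mathbb R^N$. Let $\Phi(x)=(x,xx^T)$, and let $\mathcal A$ be the affine span of $\Phi(\operatorname{supp}\mu)$. For $\theta=(a,S)$, put $C(\theta)=S-aa^T$. Then

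$$\hat C=C(\hat\theta),\qquad \hat\theta=\frac1n\sum_i\Phi(X_i)\in\mathcal A .$$

Let $\tilde{\mathcal A}$ be the complex manifold of tuples $(\theta,\lambda_1,\dots,\lambda_N)$, where $\theta$ lies in the complexification of $\mathcal A$ and the $\lambda_i$ are the eigenvalues of $C(\theta)$, required to be distinct.

**Lemma 3.** $\tilde{\mathcal A}$ is nonempty and connected.

*Proof.* The manifold $\tilde{\mathcal A}$ covers the complement of the discriminant locus, and this complement is connected. It suffices to find a subfamily whose eigenvalues are generically distinct and whose loops realize all their permutations.

Choose $N+1$ affinely independent points of the support. Covariances are translation invariant, so we may call them $0,x_1,\dots,x_N$. Affine combinations of their images under $\Phi$ give the family

$$C(p)=\sum_{i=1}^Np_ix_ix_i^T-aa^T,\qquad a=\sum_{i=1}^Np_ix_i,\quad p\in\mathbb C^N .$$

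It is positive definite for small positive $p_i$, so $\det C(p)\not\equiv0$.

We use induction on $N$, the case $N=1$ being trivial. On $\{p_N=0\}$, the matrix is the direct sum of the corresponding family on $\operatorname{span}(x_1,\dots,x_{N-1})$ and a zero. This hyperplane therefore contains a base point with distinct eigenvalues. Its loops, perturbed to avoid a second zero eigenvalue, realize all permutations that fix the eigenvalue $0$.

If some loop in $\mathbb C^N$ moves that eigenvalue, we obtain all permutations. Otherwise it continues to a single-valued holomorphic function $\lambda(p)=O(1+|p|^2)$ off the discriminant locus. By the theorems of Riemann and Liouville, $\lambda$ is a polynomial of degree at most two. It vanishes on $\{p_N=0\}$.

The quadratic part of $\lambda$ is an eigenvalue of $-aa^T$, so it is identically $0$ or identically $-a^Ta$. The latter does not vanish on $\{p_N=0\}$. Hence $\lambda=cp_N$. Since $C(0,\dots,0,1)=0$, we get $c=0$, contradicting $\det C\not\equiv0$. ∎

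Let $\mathcal V$ be the smallest linear space containing $d\Phi_x(T_x)$ for $\mu$-a.e. $x$. It is spanned by the directions in which small displacements of samples move $\hat\theta$. By Lemma 2, it is parallel to $\mathcal A$.

Suppose that the $M$-th largest eigenvalue of $C(\theta)$ exceeds the next one. Near $\theta$ we can then choose an analytic $M\times N$ matrix $A(\cdot)$ whose rows span the leading eigenspace.

**Definition 6 (Regular Parameter).** Such a $\theta\in\mathcal A$ is *regular for* a subspace $T$ if every linear map $T\to\mathbb R^M$ has the form

$$(\partial_\tau A+\Gamma A)|_T,\qquad\tau\in\mathcal V,\quad\Gamma\in\mathbb R^{M\times M}.\tag{6}$$

This condition is open and does not depend on the choice of $A(\cdot)$.

**Lemma 4.** For $\mu$-a.e. $x$, all parameters outside the zero set of some nonzero polynomial on $\mathcal A$ are regular for $T_x$.

*Proof.* Partition $\mathbb R^N$ into finitely many smooth semialgebraic manifolds, on each of which the polynomial map $\Phi\bmod\mathcal V$ has constant rank [16]. By Lemma 2, for a.e. $x$ the space $T=T_x$ is tangent to the manifold containing $x$. It also lies in the kernel of the differential of $\Phi\bmod\mathcal V$. The constant rank theorem gives a manifold $\mathcal Z$ through $x$, with tangent space $T$ at $x$, such that

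$$\Phi(\mathcal Z)\subseteq\Phi(x)+\mathcal V\subseteq\mathcal A .$$

Shrink $\mathcal Z$ so that it projects diffeomorphically onto an open subset of $T$. Let $t=\dim T$.

We first construct one regular parameter. For affinely independent $y_0,\dots,y_M$, put $\theta(y)=\frac1{M+1}\sum_i\Phi(y_i)$. The matrix $C(\theta(y))$ is positive semidefinite of rank $M$. Its range is spanned by the rows $y_i-y_0$ of a matrix $A'(y)$. Locally, therefore, $A(\theta(y))=\Lambda(y)A'(y)$ with $\Lambda$ smooth and invertible.

- If $M\le t$, take all $y_i$ in $\mathcal Z$. Moving them in $\mathcal Z$ moves $\theta(y)$ along $\mathcal V$ and produces every first-order change of $A'(y)|_T$. So $\theta(y)$ is regular.
- If $M>t$, take $y_0,\dots,y_t\in\mathcal Z$ with affinely independent projections to $T$, and take the other points in the support. Then $A|_T$ is injective, and the terms $\Gamma A$ in (6) suffice.

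By openness, there is also a regular parameter with distinct eigenvalues.

On $\tilde{\mathcal A}$, choose $A$ locally holomorphically, with eigenvectors for $\lambda_1,\dots,\lambda_M$ as rows. Failure of the complexified condition (6) is the vanishing of certain minors. It defines an analytic subset of $\tilde{\mathcal A}$, which we have just shown to be proper. By Lemma 3, this subset has empty interior.

A holomorphic function vanishing on a real open set vanishes on a complex one. Hence the nonregular real parameters also have empty interior. They form a semialgebraic set, so they lie in the zero set of a nonzero polynomial [16]. ∎

**Lemma 5.** Let $\mathcal G_n$ be the event that $\hat\theta$ is regular for $T_{X_1}$ and that $\sum_{i=2}^nd\Phi_{X_i}(T_{X_i})=\mathcal V$. Then $\Pr(\mathcal G_n)\to1$.

*Proof.* By minimality of $\mathcal V$, each proper subspace of $\mathcal V$ fails to contain $d\Phi_X(T_X)$ with positive probability. The increasing sums therefore reach $\mathcal V$ a.s.

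For the first condition, fix $X_1=x$ and take the polynomial from Lemma 4. Choose a ball so large that $\Phi(X)$, conditioned on $X$ lying in the ball, is not confined to a proper affine subspace of $\mathcal A$. Condition on which of $X_2,\dots,X_n$ fall outside the ball, and on their values.

Then $\hat\theta$ is an invertible affine function of the standardized sum $G_{n'}$ of the remaining $n'$ vectors $\Phi(X_i)$, and $n'\to\infty$ a.s. Nonregularity implies $p(G_{n'})=0$ for a polynomial $p$ of fixed degree, which we normalize to have unit coefficient norm.

Such polynomials form a compact set, and each vanishes with Gaussian probability zero. The central limit theorem thus gives $\sup_p\Pr(p(G_{n'})=0)\to0$. Dominated convergence completes the proof. ∎

## VI. Information Loss in the Sample PCA

**Theorem 2.** For every source there is a sequence $\varepsilon_n\to0$ such that the sample PCA (1) satisfies

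$$\overline\Delta(\mathbf X\to\mathbf Y)\le e_M(X)+\frac{M(N+1)}n+N\varepsilon_n .$$

*Proof.* Assume first that the support affinely spans $\mathbb R^N$, and put $\varepsilon_n=1-\Pr(\mathcal G_n)$. Fix $n$.

Revealing $[\hat A]_k$ and $[\hat A\bar X]_k$ costs at most $M(N+1)k+O(1)$ bits. Together with $[Y_i]_k$, they determine $[\hat AX_i]_k$ up to boundedly many choices. By exchangeability,

$$H([\mathbf X]_k\mid[\mathbf Y]_k)\le M(N+1)k+nH([X_1]_k\mid[\hat AX_1]_k,[\hat A]_k)+O(1).$$

Apply Proposition 1 to $X_1$ and a sequence of $k$ realizing $\overline\Delta$. Take $(X_1,Q)$ independent of $X_2,\dots,X_n$. Then

$$\overline\Delta\le\frac{M(N+1)}n+\mathrm E\,\ell_Q(\hat A).$$

Since $\ell_Q\le N$, it remains to show that

$$\ell_Q(\hat A)\le(\dim Q-M)^+\quad\text{a.s. on }\mathcal G_n.\tag{7}$$

Fix $X_1=x$ and $Q$. Cover the parameters with a spectral gap by countably many open sets, each carrying an analytic choice $A(\theta)$, and work in one of them. Since $\ell_Q$ depends only on the kernel of its argument, $\ell_Q(\hat A)=\ell_Q(A(\hat\theta))$.

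For $f\in L^2(Q)$, the norm $\|f-\mathsf P_Af\|$ is the infimum of $\|f-g(\nu,AZ)\|$ over bounded continuous $g$. It is therefore upper semicontinuous in $A$. By polarization and separability, $A\mapsto\mathsf P_A$ is a Borel map into the contractions of $L^2(Q)$. With the strong topology, these form a separable metrizable space.

By Lusin's theorem, almost all tuples $(X_2,\dots,X_n)$ under consideration lie in countably many compact subsets of $(\operatorname{supp}\mu)^{n-1}$, on each of which $\mathsf P_{A(\hat\theta)}$ is continuous. By the theorems of Besicovitch and Fubini, at almost every tuple of such a set, each $X_i$ is a density point of the section $F_i$ obtained by fixing the other samples.

Let $u\in\operatorname{Tan}(F_i,X_i)$. Replace $X_i$ by points of $F_i$ that approach it from the direction $u$. Continuity shows that $\partial_\tau A$ is stable at $A=A(\hat\theta)$ for $\tau=d\Phi_{X_i}(u)/n$. By Lemma 2, on $\mathcal G_n$ the span of the stable directions thus contains $\partial_\tau A$ for every $\tau\in\mathcal V$.

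Now let $v\in T_x\cap\ker A$ be nonzero. Evaluating (6) at $v$ shows that the vectors $(\partial_\tau A)v$ fill $\mathbb R^M$. Theorem 1 gives (7).

Finally, suppose that the affine span has dimension $N'<N$. Identify it isometrically with $\mathbb R^{N'}$. This preserves $e_M$ and changes the quantized entropies by $O(1)$. Apply the argument to the restriction of $\hat A$ to $\mathbb R^{N'}$. If $N'>M$, this restriction is a PCA matrix in $\mathbb R^{N'}$ on the corresponding event $\mathcal G_n$. If $N'\le M$, it is injective once the samples affinely span $\mathbb R^{N'}$. That event has probability tending to one, and on it the hypothesis of Theorem 1 is vacuous. ∎

Combining Theorem 2 with Lemma 1(b) gives

**Corollary 1.** If $d(X)>0$ and the support has Assouad dimension $s$, then

$$\limsup_{n\to\infty}\frac{\overline\Delta(\mathbf X\to\mathbf Y)}{d(X)}\le\Big(1-\frac Ms\Big)^+\le\frac{N-M}N .$$

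For sources of uniform dimension, Theorem 2 is sharp.

**Theorem 3.** Let the source have uniform dimension $D$.

(a) For the sample PCA, both $\overline\Delta$ and $\underline\Delta$ tend to $\mathrm E(D(X)-M)^+$ as $n\to\infty$.

(b) Let $Y_i=AX_i+b\in\mathbb R^M$, where $(A,b)$ may depend arbitrarily on the data, $\|A\|\le1$ and $\mathrm E\log(1+|b|)<\infty$. Then

$$\underline\Delta(\mathbf X\to\mathbf Y)\ge\mathrm E(D(X)-M)^+-\frac{M(N+1)}n .$$

(c) If $D$ is constant, then every output $\mathbf Y\in\mathbb R^{M\times n}$ with $H([\mathbf Y]_0)<\infty$, linear or not, has $\underline\Delta\ge(D-M)^+$.

*Proof.* By Lemma 1(c),

$$H([\mathbf X]_k\mid[\mathbf Y]_k)\ge nk\,\mathrm ED(X)-H([\mathbf Y]_k)-o(k).$$

Part (c) follows from $H([\mathbf Y]_k)\le nMk+O(1)$. For (b), we use

$$H([\mathbf Y]_k)\le M(N+1)k+\sum_iH([AX_i]_k\mid[A]_k)+O(1).$$

At the cost of one bit, reveal whether the event $F=\{D(X_i)\le M\}$ occurs. Its complement contributes at most $\Pr(F^c)Mk+O(1)$ to the $i$-th term. On $F$, describe $[X_i]_k$, which together with $[A]_k$ leaves $O((1+|X_i|)^M)$ possibilities for $[AX_i]_k$. This contributes at most

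$$\mathrm E\big[-1_F\log\mu(K_k(X_i))\big]+O(1)=k\,\mathrm E[1_FD(X_i)]+o(k).$$

Each term is therefore at most $k\,\mathrm E\min(D(X),M)+o(k)$, which proves (b). Part (a) follows from (b), Theorem 2 and Lemma 1(c). ∎

In [3] the mean is not subtracted. The third example of Section IV shows that this variant needs an additional hypothesis. Orthogonal splitting, as in that example, is the only obstruction (see Appendix B).

**Proposition 2.** Suppose that the support is not contained in $V\cup V^\perp$ for any nonzero proper subspace $V$ of its linear span. Then Theorems 2 and 3 and Corollary 1 also hold for the PCA with $\hat C=\frac1n\sum_iX_iX_i^T$ and $Y_i=\hat AX_i$.

For analytic sources, Lemma 3 also gives an exact statement at a fixed sample size (see Appendix C).

**Proposition 3.** Let $X$ have a density on a connected real-analytic submanifold $\mathcal X$ of dimension $d<M$, and let $n>N(N+3)/2$. Then, a.s., each $X_i$ is the only $x\in\mathcal X$ with $\hat A(x-\bar X)=Y_i$, where $\mathbf Y$ is given by (1).

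## VII. Discussion

Estimating the rotation has two effects. As observed in [3], the unknown rotation costs information, but this cost is bounded independently of $n$. The estimate also fluctuates, and the fluctuations can preserve a positive number of dimensions *per sample*. For a source with a density, only the first effect is visible. In the first example of Section IV, the second one lowers the limiting relative loss from one to zero.

The order of limits matters. In that example the tilt is of order $n^{-1/2}$, so it helps only at resolutions finer than this. We claim no robustness to a fixed noise level, no general rate for $\varepsilon_n$, and no uniformity in the source.

One case remains open. If the digits of a source alternate between ever longer random and frozen blocks, $e_M(X)$ can exceed $(d(X)-M)^+$ even for an exact-dimensional law. Theorem 2 and Corollary 1 still apply, but we do not know whether the sample PCA is optimal for such sources.

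## VIII. Conclusion

We have shown that the relative loss $(N-M)/N$ is the asymptotic worst case of the mean-centered sample PCA among sources of positive information dimension. For sources of uniform dimension, the sample PCA asymptotically attains the smallest loss of any data-dependent projection. It needs neither knowledge of the source nor external randomness to do so.

## Appendix A: Proof of Proposition 1

Let $\xi^{(j)}$ be the digit sequence of $Z_j=2^jX-[X]_j$, and let $\nu_j$ be its conditional law given $[X]_j$. Then $\sigma(\nu_j,\xi^{(j)})=(\nu_{j+1},\xi^{(j+1)})$.

Let $J$ be independent and uniform on $\{0,\dots,k-1\}$. Along a subsequence, $(X,\nu_J,\xi^{(J)})$ converges in law to some $(X,\nu,\xi)$. The first marginal is fixed, so expectations of $f(X)g(\nu_J,\xi^{(J)})$ converge for all bounded Borel $f$ and continuous $g$.

Write $\bar g(\nu)=\int g(\nu,\xi)\,d\nu(\xi)$. Since $\mathrm E[f(X)\mid[X]_j]\to f(X)$ in $L^1$, every bounded Borel $g$ satisfies

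$$\mathrm Ef(X)g(\nu_j,\xi^{(j)})-\mathrm Ef(X)\bar g(\nu_j)\to0 .$$

If $g$ is continuous, then so are $\bar g$ and $\overline{g\circ\sigma}$. For the latter, note that each conditional measure is weighted by the probability of its first digit. Averaging over $j$ gives

$$\mathrm Ef(X)g(\nu,\xi)=\mathrm Ef(X)\bar g(\nu)=\mathrm Ef(X)\overline{g\circ\sigma}(\nu).$$

Thus the law $Q_x$ of $(\nu,\xi)$ given $X=x$ is a CP distribution for a.e. $x$. Almost every ergodic component of a CP distribution is again one [9], [10]. Let $Q$ be drawn from the ergodic decomposition of $Q_X$.

(a) Let $\Pi_x$ be the projection onto $T_x^\perp$. Then

$$\operatorname{tr}(\Pi_X\operatorname{Cov}_{\nu_j}Z)\le\frac{4^j}{\mu(K_j(X))}\int_{K_j(X)}|\Pi_X(y-X)|^2\,d\mu(y).$$

The right side is bounded. It tends to zero in probability by (2) and Definition 3. Hence $\mathrm E\operatorname{tr}(\Pi_X\operatorname{Cov}_\nu Z)=0$, which is flatness.

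(b) Let $g_w=(-\frac1w\log\nu(\xi^w)-M)^+$. The function $\bar g_w$ is continuous, so Lemma 1(a) gives $\limsup_w\mathrm E\bar g_w(\nu)\le e_M(X)$. By (3) with $A=0$ and the $L^1$ ergodic theorem, $\mathrm E\bar g_w(\nu)\to\mathrm E(\dim Q-M)^+$.

(c) Use test functions $f(x)=\mathrm E[\varphi(A)\mid X=x]$ with $\varphi$ continuous. They show that $(A,\nu_J,\xi^{(J)})$ converges in law to $(A,\nu,\xi)$, where $(\nu,\xi)$ has law $Q_X$ given $(A,X)$. Since $\ell_Q(A)$ is affine in $Q$,

$$\mathrm E\,\ell_Q(A)=H(\xi_1\mid A,\nu,AZ).$$

Given $\eta>0$, choose a strictly positive continuous probability kernel $q$, on the compact domain $\|A\|\le1$, $|u|\le\sqrt N$ of triples $(A,\nu,u)$, with

$$\mathrm E[-\log q(\xi_1\mid A,\nu,AZ)]\le\mathrm E\,\ell_Q(A)+\eta .$$

The triple $([X]_j,[AX]_k,[A]_k)$ determines $\nu_j$ exactly and $A$ up to $O(2^{-k})$. It determines $AZ_j=2^jAX-A[X]_j$ up to $O(2^{j-k}(1+|X|))$. Evaluate $q$ at these approximations, projected onto its domain. Gibbs' inequality and uniform continuity give

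$$H(\xi_1^{(j)}\mid[X]_j,[AX]_k,[A]_k)\le\mathrm E[-\log q(\xi_1^{(j)}\mid A,\nu_j,AZ_j)]+\omega(k-j),$$

where $\omega$ is bounded and $\omega(t)\to0$ as $t\to\infty$. Sum over $j<k$ using the chain rule, divide by $k$, and pass to the limit. Letting $\eta\to0$ proves (c). ∎

## Appendix B: Proof of Proposition 2

Restrict to the linear span of the support and put $C(\theta)=S$. Only Lemmas 3 and 4 need changes.

By the hypothesis, we can successively choose a basis $x_1,\dots,x_N$ in the support such that no $x_i$ with $i\ge2$ is orthogonal to all its predecessors. Repeat the induction of Lemma 3 with $C(p)=\sum_ip_ix_ix_i^T$.

A fixed eigenvalue now has linear growth, so it equals $cp_N$. Since $\det C\not\equiv0$, we have $c\ne0$. Evaluating at $(0,\dots,0,1)$ gives $c=|x_N|^2$. First-order perturbation at the base point shows that $c$ is also the squared distance from $x_N$ to the span of its predecessors. So $x_N$ is orthogonal to them, a contradiction.

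Perturb the loops off $\{\sum_ip_i=0\}$ and divide by $\sum_ip_i$. This gives loops in the complexification of $\mathcal A$ with the same permutations.

In Lemma 4, omit $y_0$. Use linearly independent $y_1,\dots,y_M$ as the rows of $A'(y)$, with $\theta(y)=\frac1M\sum_i\Phi(y_i)$. If $M>t$, choose $y_1,\dots,y_t\in\mathcal Z$ so that their projections form a basis of $T$. ∎

## Appendix C: Proof of Proposition 3

The samples a.s. have the same affine span as $\mathcal X$. If its dimension is at most $M$, then $\hat A$ is injective on it. We may thus assume that $\mathcal X$ affinely spans $\mathbb R^N$. By analyticity, $\Phi(\mathcal X)\subseteq\mathcal A$.

Call $\theta$ *transversal* if there are no nonzero complex vectors $c$ and $v\in\ker A$ with $c^T(\partial_\tau A)v=0$ for all $\tau$ parallel to $\mathcal A$. This condition is open. By projective elimination, its failure defines an analytic subset of $\tilde{\mathcal A}$.

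Let $\theta=(a,S)$ be the empirical moments of $M+1$ affinely independent points of $\mathcal X$. Nearby, $AC=\Lambda A$ with $\Lambda$ invertible. At $\theta$, we have $Cv=0$ for $v\in\ker A$. For $\tau=\Phi(y)-\theta$, we have $\partial_\tau C=(y-a)(y-a)^T-C$. Differentiating $AC=\Lambda A$ therefore gives

$$c^T(\partial_\tau A)v=\big(c^T\Lambda^{-1}A(y-a)\big)\big(v^T(y-a)\big).$$

Neither factor vanishes identically on $\mathcal X$, so by analyticity their product does not. Hence $\theta$ is transversal. By Lemma 3, the transversal parameters form an open subset of full measure in $\mathcal A$.

Fix $x\in\mathcal X$. The pairs $(\theta,x')$ with $\theta$ transversal, $x'\in\mathcal X\setminus\{x\}$ and $A(\theta)(x'-x)=0$ form a manifold of dimension $\dim\mathcal A+d-M<\dim\mathcal A$. Its projection to $\mathcal A$ is a null set.

It remains to see that $\hat\theta$ has a density on $\mathcal A$ given $X_1=x$. Since $\mathcal X$ is connected, the tangent spaces of $\Phi(\mathcal X)$ span all directions of $\mathcal A$. Also, $n-1\ge\dim\mathcal A$. The analytic map $(x_2,\dots,x_n)\mapsto\hat\theta$ is therefore a submersion at some point, and hence almost everywhere. This gives the density and proves the claim for $X_1$. The other samples follow by symmetry. ∎
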